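# Robust Translation Synchronization from Local Spectral Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives recovery guarantees for translation synchronization when each image has up to $k$ adversarial input directions and all other directions have error at most $\epsilon$. The robust recovery theorem of He, Ruan and Huang constrains $k$ through two quantities: the spectral gap $\lambda$ of the connection Laplacian, and a row-sum norm of its pseudo-inverse. We remove the second constraint using a trimmed spectral iteration. We then show that, with exact inliers, a semidefinite relaxation recovers arbitrary locations on an arbitrary graph whenever $\lambda>4k$. No algorithm can lower the constant 4, and the inequality only has to hold on overlapping patches, which need not be known. On random geometric graphs of logarithmic degree, the relaxation tolerates a constant outlier fraction at every image and has minimax-optimal error $O(\epsilon)$. When the edges of these graphs are short, ShapeFit and LUD fail at every constant outlier fraction.

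## 1. Introduction

This paper concerns the recovery of camera locations from directions measured along the edges of a graph of images. Some directions come from wrong matches. Since wrong matches can be correlated, we let an adversary choose them.

He, Ruan and Huang [7, Theorem 3] give a deterministic guarantee in this setting for a reweighted spectral method. Let $L$ be the clean connection Laplacian, $\lambda$ its fifth smallest eigenvalue, and $\Delta$ the maximum degree. Up to unspecified constants, they require

$$k+\epsilon\Delta\lesssim\lambda\qquad\text{and}\qquad (k+\epsilon\Delta)\|L^\dagger\|_1\lesssim1. \tag{1}$$

Both conditions are global. If cameras in a unit cube are matched only within distance $r$, then (1) forces both the outlier fraction and $\epsilon$ to be $O(r^2)$. At the connectivity radius, it admits no outlier at all.

We improve this theorem in three steps.

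- **The gap suffices (Theorem 1).** A trimmed spectral iteration converges linearly under the single condition $k+\epsilon^2\Delta\le\lambda/76$. Under (1), it also attains the per-image and per-edge bounds of [7].
- **The sharp condition is $\lambda>4k$ (Theorem 2, Proposition 1).** A semidefinite relaxation reaches this threshold.
- **Local gaps suffice (Theorems 2 and 3).** For cameras spread over a cube, the same relaxation has error $O(\epsilon)$, however small the global gap is.

We apply these results to random geometric graphs, where we also prove matching lower bounds and the failure of two standard convex programs.

## 2. Related Work

We group earlier work into translation synchronization, robust estimation, and rigidity techniques.

### 2.1. Translation synchronization

Spectral formulations go back to Brand et al. [3]. Özyeşil et al. [17] gave a semidefinite relaxation of a least-squares formulation.

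Exact recovery under adversarial outliers was proved for ShapeFit by Hand et al. [6], and for LUD [16] by Lerman et al. [12]. Their probabilistic results use Gaussian locations and Erdős–Rényi graphs, and the tolerated outlier fraction tends to zero as $n$ grows.

The strongest subsequent guarantee we know is that of Cycle-Sync [13]. It is deterministic, but assumes exact inliers and well-shaped, mostly clean triangles on the edges. In the Gaussian model it needs degree $\Omega(\sqrt{n\log n})$ and tolerates a fraction $O(1/\sqrt{\log n})$. TriDE [5] also relies on triangles, and takes point correspondences as additional input. Our conditions allow noisy inliers and need no triangles.

### 2.2. Robust estimation

Alternating between fitting and trimming is an established method in regression [1]. Huang et al. [8] use truncation when relative translations have known scale. Our version trims subject to a budget at each vertex.

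Our relaxation multiplies constraints by inlier indicators, as in Lovász and Schrijver [14]. Related lifts yield Carlone's guarantees for robust geometric perception [4]. Our contribution here is the matrix-valued budget at each vertex, together with its sharp and local analysis.

### 2.3. Rigidity techniques

Javanmard and Montanari [9] analyze semidefinite localization on random geometric graphs from noisy *distances*, without outliers. Our passage from local to global error follows a pattern from elasticity. Lemma 3 is an analogue, for dilations, of John's theorem on maps of small strain [10], and we prove it by a standard Korn inequality argument. Our negative result uses Ornstein's theorem that such inequalities fail in $L^1$ [11, 15].

## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a simple graph on $n$ images, with maximum degree $\Delta\ge1$ and unknown locations $t_i\in\mathbb R^3$. For $e=(i,j)$, write $x_e=x_{ij}=x_i-x_j$. We assume $t_e\ne0$ on edges. Each edge carries a unit input vector $v_e$. Put

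$$u_e=t_e/|t_e|,\qquad P_e=I_3-u_eu_e^T,\qquad \tilde P_e=I_3-v_ev_e^T .$$

We use the noise model of [7], in which $\mathcal E=\mathcal E^{\rm in}\cup\mathcal E^{\rm out}$.

- Inliers satisfy $|P_ev_e|\le\epsilon\le1$. Equivalently, $\|P_e-\tilde P_e\|\le\epsilon$.
- Outliers are arbitrary, and each image meets at most $k$ of them.

The task is to recover $t$ up to a translation and a nonzero scale. Until Section 4.3 we normalize $\sum_it_i=0$ and $|t|=1$.

### 3.2. Approach Overview

Both algorithms may discard at most $k$ edges at each image. Discarded edges reduce the gap by at most $2k$, and outliers reduce it by at most another $2k$. We impose this budget first combinatorially (Section 4.1) and then in convex form (Section 4.2). The convex constraints restrict to every subset of images, so local estimates can be combined (Section 4.3).

### 3.3. Notations

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm. As in [7], $\|x\|_\infty=\max_i|x_i|$ and $\|A\|_1=\max_i\sum_j\|A_{ij}\|$ over $3\times3$ blocks. A vector is *centered* if $\sum_ix_i=0$. Define $E_e\in\mathbb R^{3n\times3}$ by $E_e^Tx=x_e$, and set

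$$L=\sum_eE_eP_eE_e^T,\qquad \tilde L(w)=\sum_ew_eE_e\tilde P_eE_e^T,$$

$$\Lambda=\|L^\dagger\|_1,\qquad T=\sum_e|t_e|^2,\qquad D=\max_i\sum_{e\ni i}|t_e|.$$

For $U\subset\mathcal I$, let $\lambda(U)$ be the fifth smallest eigenvalue of the matrix $L$ of the induced subgraph, and let $\lambda=\lambda(\mathcal I)$. If $\lambda(U)>0$, the kernel of that matrix is spanned by the translations and $t|_U$. The letters $c,C$ denote positive constants that may change between lines.

## 4. Approach

This section states the algorithms and their deterministic guarantees.

### 4.1. Trimmed Spectral Synchronization

Let $k$ be an integer. Start from $w^0=\mathbf 1$ and repeat the following steps for $m=0,1,\dots$

**Location step.** Let $x^m$ minimize $x^T\tilde L(w^m)x$ over centered unit vectors.

**Weight step.** Among edge sets $F$ of maximum degree at most $k$, find one maximizing $\sum_{e\in F}|\tilde P_ex^m_e|^2$. Set $w^{m+1}=\mathbf 1-\mathbf 1_F$. This is a maximum-weight simple $b$-matching problem, solvable in polynomial time [18].

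**Theorem 1.** *Suppose $\lambda>0$, and let $y^m=x^m-\langle x^m,t\rangle t$.*

*(a) If $\lambda\ge76(k+\epsilon^2\Delta)$, then $|y^m|\le3\epsilon\sqrt{T/\lambda}+2^{-m}$.*

*(b) If $76(k+\epsilon\Delta)\Lambda\le1$, then (a) applies, and for every edge $e$,*

$$|y^m_e|\le2(\epsilon+2^{-m})D\,\|E_e^TL^\dagger\|_1,\qquad \|y^m\|_\infty\le2(\epsilon+2^{-m})D\Lambda .$$

*Proof:* See Section A. □

**Remark 1.** Part (b) has the hypothesis and leading error terms of [7, Theorem 3], up to constants. It has no error floor from an annealing parameter. It also avoids the bound on the ratio of edge lengths assumed in [7, Section E.2].

### 4.2. A Sharp Recovery Condition

We look for symmetric $3n\times3n$ matrices $X$ and $W_e$, $e\in\mathcal E$, satisfying

$$
\begin{aligned}
&\operatorname{tr}X=1,\qquad X(\mathbf 1\otimes I_3)=0,\qquad 0\preceq W_e\preceq X,\\
&\sum_{e\ni i}(X-W_e)\preceq kX\qquad(i\in\mathcal I),\\
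&\operatorname{tr}(\tilde P_eE_e^TW_eE_e)\le\epsilon^2\operatorname{tr}(E_e^TW_eE_e)\qquad(e\in\mathcal E).
\end{aligned}\tag{2}
$$

The *output* is a unit top eigenvector $x$ of any feasible $X$. The system is feasible: take $X=tt^T$, with $W_e=X$ on inliers and $W_e=0$ on outliers. Here $k$ may be any real upper bound. With arbitrarily small slack in $k$ and $\epsilon$, a feasible point can be found in polynomial time (Section B.3).

**Theorem 2.** *(a) If $\lambda>4k+32\epsilon^2\Delta$, every output satisfies*

$$|x-\langle x,t\rangle t|\le4\epsilon\sqrt{\frac{T}{\lambda-4k}} .$$

*(b) Let $\epsilon=0$. Suppose $\mathcal I$ is covered by sets $U_1,U_2,\dots$ with $\lambda(U_a)>4k$. Suppose each set after the first shares two images at distinct locations with the union of its predecessors. Then $tt^T$ is the only feasible $X$.*

*Proof:* See Section B.2. □

The sets $U_a$ do not appear in (2). The next proposition shows that the constant 4 is optimal for all algorithms.

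**Proposition 1.** *For every integer $k\ge1$ and every $\eta>0$, some input is explained, with $\epsilon=0$ and at most $k$ outliers per image, by two configurations that are not related by scale and translation. Both have $\lambda>4k-\eta$.*

*Proof:* See Section B.4. □

### 4.3. Global Stability from Local Gaps

With noisy inliers, the scale can change by a factor $1+O(\epsilon)$ between neighboring patches. Chaining patches of size $h$ therefore bounds the drift only by $e^{O(\epsilon/h)}$. We show that the location error does not in fact grow as $h\to0$.

From now on $t_i\in\Omega=[0,1]^3$. Divide $\Omega$ into cubic *cells* of side $h$, where $1/h\ge4$ is an integer. A *block* is a cube of $4\times4\times4$ cells, identified with the set of images it contains.

**Definition 1.** An instance is *$(h,\gamma)$-regular* if, for some $N\ge2$, every cell contains between $N$ and $2N$ images, and every block $U$ satisfies $\lambda(U)\ge4k+\gamma\Delta$.

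**Theorem 3.** *For each $\gamma>0$ there is $C=C(\gamma)$ with the following property. On an $(h,\gamma)$-regular instance with $\epsilon\le1/C$, every output of (2) can be scaled and translated so that*

$$\Big(\frac1n\sum_i|x_i-t_i|^2\Big)^{1/2}\le C\epsilon. \tag{3}$$

*If also $\Delta\ge\gamma N$, then*

$$\|x-t\|_\infty\le C\epsilon. \tag{4}$$

*If moreover $\epsilon\log(1/h)\le1$, then for all images $i,j$,*

$$|x_{ij}-t_{ij}|\le C\epsilon\rho\log(4/\rho),\qquad\rho=\max(h,|t_{ij}|). \tag{5}$$

*Proof:* See Section C. □

## 5. Results on Random Geometric Graphs

We describe the model in Section 5.1, give upper and lower bounds in Section 5.2, and compare with earlier methods in Section 5.3.

### 5.1. Setup

Draw $n$ independent uniform locations in $\Omega$. Join each pair at distance at most $r\le\sqrt3$ independently with probability $p$. The case $p=1$ is the random geometric graph, and $r=\sqrt3$ is the Erdős–Rényi graph.

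Put $d=npr^3$ and $h=1/\lceil8/r\rceil$. We assume $d\ge C_0\log n$ for a large absolute constant $C_0$. The statements below hold with probability $1-o(1)$ as $n\to\infty$. The adversary sees the graph and the locations.

### 5.2. Recovery and Optimality

**Corollary 1.** *There are absolute constants $c_0,\gamma>0$ such that all degrees are $\Theta(d)$ and the instance is $(h,\gamma)$-regular for every $k\le c_0d$. Hence (3) holds whenever $k\le c_0d$ and $\epsilon\le c_0$, and recovery is exact if $\epsilon=0$. If $p$ is bounded below, (4) and (5) also apply, with constants depending on that bound.*

*Proof:* See Section D.1. □

**Proposition 2.** *Let $0<\epsilon\le1/\log(1/h)$. There is a second regular configuration $t'$ on the same graph for which all exact directions of $t$ are inliers, with the following properties.*

*(i) Every scaled translate of $t$ has root-mean-square distance at least $c\epsilon$ from $t'$.*

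*(ii) Two images at distance at least 1 have the same locations in $t$ and $t'$. Yet for each $\rho\in[h,c]$, some pair with $\rho\le|t_{ij}|\le9\rho$ has $|t'_{ij}|\ge(1+c\epsilon\log(1/\rho))|t_{ij}|$.*

*Proof:* See Section D.2. □

No estimator can distinguish $t$ from $t'$ on this input. Thus (3), (4) and (5) are minimax optimal over regular instances up to constants, including the logarithm in (5).

### 5.3. Comparison with Baselines

ShapeFit minimizes $\sum_e|\tilde P_ex_e|$ subject to $\sum_e\langle v_e,x_e\rangle=1$. LUD minimizes $\sum_e\min_{a\ge1}|x_e-av_e|$. Both optimize over centered $x$.

**Proposition 3.** *(a) Condition (1) forces*

$$k/d+\epsilon\le C\min\{r^2,\ \log d/\log n\}.$$

*For $r=\sqrt3$ we have $\lambda\ge cd$, so Theorem 1(a) already allows constant $k/d$ and $\epsilon$.*

*(b) Fix $\alpha\in(0,1)$. Suppose $r\to0$ and $d\ge C(\alpha)\log n$. There is an input with exact inliers and outlier fraction at most $\alpha$ at every image, on which no minimizer of ShapeFit or LUD recovers $t$.*

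*Proof:* See Section D.3. □

For small $\alpha$, relaxation (2) recovers $t$ exactly from this same input. The separation is therefore between the methods themselves.

## 6. Conclusions and Limitations

We have replaced the global conditions (1) by a sharp gap condition that only needs to hold locally, and obtained optimal errors on geometric graphs.

The guarantees concern our two algorithms, not the weighting rule of [7]. Both algorithms need an upper bound on $k$, and (2) also needs one on $\epsilon$. The relaxation has polynomial but large size, and we report no experiments. The constant 4 is optimal among conditions on $\lambda$ and $k$, but individual instances may tolerate more outliers. We have not optimized $c_0$, and we prove (4) and (5) only for locally dense graphs.

# Supplementary Material

We repeatedly use the following consequence of $|y_{ij}|^2\le2|y_i|^2+2|y_j|^2$. If an edge set $F$ has maximum degree at most $k$, then

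$$\sum_{e\in F}|y_e|^2\le2k|y|^2. \tag{6}$$

## A. Proof of Theorem 1

### A.1. Euclidean Error

Put $b=\sqrt{\lambda/38}$, so that $2k+2\epsilon^2\Delta\le b^2$. Fix an iteration and write $x=\alpha t+y$ and $\mu=x^T\tilde L(w)x$. Minimality and (6) give

$$\mu\le t^T\tilde L(w)t\le\epsilon^2T+2k\le b^2.$$

Let $a^2=\sum_{e\in\mathcal E^{\rm in}}w_e|\tilde P_ey_e|^2$. Since $y\perp\ker L$, removing the outliers and the discarded edges from $y^TLy$ leaves

$$\sum_{e\in\mathcal E^{\rm in}}w_e|P_ey_e|^2\ge(\lambda-4k)|y|^2\ge36b^2|y|^2 .$$

Replacing $P_e$ by $\tilde P_e$ gives $a\ge(6b-\epsilon\sqrt{2\Delta})|y|\ge5b|y|$.

Now take the inner product of $\tilde L(w)x=\mu x$ with $y$. By Cauchy–Schwarz, the inliers contribute at least $a^2-\epsilon\sqrt T\,a$, and the outliers at least $-\sqrt\mu\,b|y|$. The right side is $\mu|y|^2\le\sqrt\mu\,b|y|$. Using $b|y|\le a/5$, we obtain

$$5b|y|\le a\le\epsilon\sqrt T+0.4\sqrt\mu. \tag{7}$$

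The set $\mathcal E^{\rm out}$ is a candidate in the weight step. So the next eigenvalue $\mu'$ is at most $\sum_{e\in\mathcal E^{\rm in}}|\tilde P_ex_e|^2$, and

$$\sqrt{\mu'}\le\epsilon\sqrt T+\sqrt{a^2+2k|y|^2}\le\epsilon\sqrt T+1.02a\le2.02\,\epsilon\sqrt T+0.41\sqrt\mu .$$

By induction, $\sqrt{\mu_m}\le3.5\,\epsilon\sqrt T+2^{-m}b$. Substituting in (7) proves (a), because $0.48\sqrt{38}<3$. Inequality (7) also gives $|y|\le0.28$, and hence $|\alpha|\ge0.96$, at every iteration.

### A.2. Entrywise Error

Since $\Lambda\ge1/\lambda$, part (a) applies. Let $\ell=\max_e|t_e|$. We first show

$$\ell\le2\Lambda D,\qquad\lambda\le T. \tag{8}$$

For a unit vector $\omega$, the field $z_i=\omega\times t_i$ is orthogonal to $\ker L$. Hence $\|z\|_\infty\le\Lambda\|Lz\|_\infty\le\Lambda D$. Choosing $\omega$ perpendicular to the longest $t_i$ proves the first inequality. Summing $\lambda|z|^2\le\sum_e|z_e|^2$ over three orthonormal choices of $\omega$ proves the second. Both use only $\lambda>0$.

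The eigenvalue equation and $L^\dagger t=0$ give $y^m=L^\dagger g^m$, where

$$g^m=(L-\tilde L(w^m))y^m+\mu_my^m-\alpha_m\tilde L(w^m)t .$$

We have $\|P_e-w_e\tilde P_e\|\le\epsilon$ on retained inliers. The norm is at most 1 on the remaining edges, of which each image has at most $2k$. So the first two terms of $g^m$ have total $\infty$-norm at most

$$(4\epsilon\Delta+6k)\|y^m\|_\infty\le\tfrac6{76}\|g^m\|_\infty.$$

For $m=0$ the last term has $\infty$-norm at most $D$, so $\|g^0\|_\infty\le2D$.

Let $m\ge1$, let $F$ be the set chosen from $x^{m-1}$, and let $e\notin F$ be an outlier. At an endpoint of $e$ where $F$ has degree $k$, some edge of $F$ is an inlier. Exchanging these at most two inliers for $e$ gives another candidate set. By maximality of $F$,

$$|\tilde P_ex_e^{m-1}|\le\sqrt2\max_{e'\in\mathcal E^{\rm in}}|\tilde P_{e'}x^{m-1}_{e'}|\le\sqrt2\,(\epsilon\ell+2\|y^{m-1}\|_\infty).$$

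As $|\alpha_{m-1}|\ge0.96$, it follows that $|\tilde P_et_e|\le2\epsilon\ell+6\|y^{m-1}\|_\infty$. Together with (8), this yields

$$\|\tilde L(w^m)t\|_\infty\le\epsilon D+k\Lambda\big(4\epsilon D+6\|g^{m-1}\|_\infty\big).$$

Thus $70\|g^m\|_\infty\le80\epsilon D+6\|g^{m-1}\|_\infty$. Induction gives $\|g^m\|_\infty\le2(\epsilon+2^{-m})D$. Applying $E_e^TL^\dagger$ and $L^\dagger$ proves (b). □

## B. Proofs of Theorem 2 and Proposition 1

### B.1. Key Lemma

Factor a feasible $X$ as $ZZ^T$, where $Z\in\mathbb R^{3n\times q}$ has full column rank and blocks $Z_i\in\mathbb R^{3\times q}$. Since $0\preceq W_e\preceq X$, there are positive semidefinite $R_e,S_e$ with $W_e=ZR_e^2Z^T$ and $R_e^2+S_e^2=I_q$. The last constraint in (2) says $|\tilde P_eZ_eR_e|\le\epsilon|Z_eR_e|$. Consequently,

$$\sum_{e\ni i}S_e^2\preceq kI_q,\qquad|P_eZ_eR_e|\le2\epsilon|Z_e|\quad(e\in\mathcal E^{\rm in}). \tag{9}$$

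For $U\subset\mathcal I$, choose $s_U\in\mathbb R^q$ and $b_U\in\mathbb R^{3\times q}$ so that $A_U(z)=zs_U^T+b_U$ minimizes $\sum_{i\in U}|Z_i-A_U(t_i)|^2$. Let $T_U=\sum_{e\subset U}|t_e|^2$.

**Lemma 1.** *If $g=\lambda(U)-4k>32\epsilon^2\Delta$, then*

$$\sum_{i\in U}|Z_i-A_U(t_i)|^2\le16\epsilon^2T_U|s_U|^2/g.$$

*Proof:* Put $Y_i=Z_i-A_U(t_i)$ for $i\in U$. Each column of $Y$ is orthogonal to the translations and to $t|_U$. Also $P_eY_e=P_eZ_e$. Summing over edges inside $U$,

$$\lambda(U)|Y|^2\le\sum_e|P_eY_e|^2\le\sum_{\rm out}|Y_e|^2+\sum_{\rm in}|Y_eS_e|^2+\sum_{\rm in}|P_eZ_eR_e|^2 .$$

The first sum on the right is at most $2k|Y|^2$ by (6). By (9), the second is at most $2\sum_i\sum_{e\ni i}|Y_iS_e|^2\le2k|Y|^2$, and the third is at most $4\epsilon^2\sum_e|Z_e|^2$. Since $Z_e=t_es_U^T+Y_e$,

$$\sqrt g\,|Y|\le2\epsilon\big(\sqrt{T_U}\,|s_U|+\sqrt{2\Delta}\,|Y|\big).$$

The last term can be absorbed, because $2\epsilon\sqrt{2\Delta}\le\sqrt g/2$. □

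### B.2. Completing the Proof of Theorem 2

For (a), take $U=\mathcal I$. Then $b_U=0$, $s_U=Z^Tt$ and $Y=(I-tt^T)Z$. Lemma 1 and $Z\neq0$ imply $s_U\ne0$. The output is $Z\xi/\|Z\|$ for a unit vector $\xi$, and $\|Z\|\ge|s_U|$. So its component orthogonal to $t$ has norm at most $|Y|/|s_U|$, and Lemma 1 gives the bound.

For (b), Lemma 1 gives $Z_i=A_{U_a}(t_i)$ on each $U_a$. Two maps of the form $zs^T+b$ that agree at two distinct points are equal. By induction, all $A_{U_a}$ coincide. Centering gives $Z=ts^T$, and the trace constraint gives $X=tt^T$. □

### B.3. Running Time

Use parameters $k'>k$ and $\epsilon'>\epsilon$ in (2); our theorems then apply with these parameters. Let $J$ be the projector onto centered vectors, and take

$$X=tt^T+\zeta J,\qquad W_e=\begin{cases}X-\zeta^2J,&e\in\mathcal E^{\rm in},\\ \zeta^2(E_ev_ev_e^TE_e^T+\zeta J),&e\in\mathcal E^{\rm out}.\end{cases}$$

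The sum in the budget constraint is at most $(k+n\zeta)X$. For an inlier, the left side of the last constraint is at most $\epsilon^2|t_e|^2+4\zeta$, and the right side is at least $\epsilon'^2|t_e|^2$. For an outlier, the left side is $4\zeta^3$ and the right side is at least $4\epsilon'^2\zeta^2$.

So all inequalities are strict on the centered subspace, for some $\zeta$ polynomially small in $1/n$, $k'-k$, $\epsilon'-\epsilon$ and $\min_e|t_e|$. After normalizing the trace, the bounded feasible set contains a relative ball of radius polynomial in $\zeta$. The ellipsoid method therefore finds a feasible point in time polynomial in the input size and $\log(1/\zeta)$.

### B.4. Proof of Proposition 1

Place $M$ images at each of

$$a_1=(0,0,0),\quad a_2=(1,1,0),\quad b_1=(1,0,0),\quad b_2=(0,1,0).$$

Put complete bipartite graphs on $a_1a_2$, $b_1b_2$, $a_1b_1$ and $a_2b_2$, and call these edges *heavy*. On each of $a_1b_2$ and $a_2b_1$, put two edge-disjoint $k$-regular bipartite graphs, one red and one blue.

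Let $z$ equal $(1,0,0)$ on the $a$-classes and $(-1,0,0)$ on the $b$-classes. Heavy edges contribute nothing to $Lz$, and the colored edges give $Lz=4kz$.

The Laplacian of the heavy edges preserves two complementary subspaces.

- On vectors constant on each class, it is $M$ times the Laplacian of a fixed planar 4-cycle. The kernel has dimension five: three translations, and four signed edge lengths subject to two closing equations. It is therefore spanned by the translations, $t$ and $z$.
- On vectors with zero mean on each class, it acts at each image as $M$ times the sum of the projectors $P_e$ of two nonparallel directions. This is at least $cM\,I_3$.

All its nonzero eigenvalues are thus at least $cM$. Hence $\lambda=4k$ for large $M$.

For small $\tau\neq0$, the configuration $t'=t+\tau z$ has the same heavy directions and is not a scaled translate of $t$. By continuity, its gap exceeds $4k-\eta$. Report the directions of $t$ on heavy and red edges, and those of $t'$ on blue edges. Each configuration then has $k$ outliers per image. Coincident images can be separated beforehand by small shifts along the first axis. □

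## C. Proof of Theorem 3

We state three lemmas in Section C.1, deduce the theorem in Section C.2, and prove the lemmas in Section C.3. We keep the notation of Section B.1. Constants may depend on $\gamma$ but not on $q$, and $\epsilon$ is small in terms of $\gamma$.

### C.1. Key Lemmas

Each block has $T_U\le CN\Delta h^2$, so Lemma 1 gives

$$\sum_{i\in U}|Z_i-A_U(t_i)|^2\le C\epsilon^2Nh^2|s_U|^2. \tag{10}$$

For maps into $\mathbb R^{3\times q}$, gradient and divergence are taken column by column. Thus $\nabla A_U=I_3\otimes s_U$.

**Lemma 2.** *There is a Lipschitz map $f:\Omega\to\mathbb R^{3\times q}$ such that, on each cell $K$ and for each block $U\supset K$,*

$$|f-A_U|\le C\epsilon h|s_U|,\qquad|\nabla f-I_3\otimes s_U|\le C\epsilon|s_U|.$$

**Lemma 3.** *Let $f:\Omega\to\mathbb R^{3\times q}$ be Lipschitz and $s=\frac13\operatorname{div}f$. Suppose $|\nabla f-I_3\otimes s|\le\eta|s|$ almost everywhere, with $\eta\le c$. For an axis-parallel cube $Q\subset\Omega$ of side $\ell$, let $s_Q$ be the mean of $s$ on $Q$. Let $A_Q(z)=zs_Q^T+b_Q$ have the same mean on $Q$ as $f$. Then*

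$$\operatorname{avg}_Q|s|^2\le2|s_Q|^2,\qquad\sup_Q|f-A_Q|\le C\eta\ell|s_Q|.$$

*Moreover, every axis-parallel subcube $Q'\subset Q$ of side $\ell'$ satisfies*

$$|s_{Q'}-s_Q|\le\big((2\ell/\ell')^{C\eta}-1\big)|s_Q|. \tag{11}$$

**Lemma 4.** *If $\Delta\ge\gamma N$, then $|Z_i-A_U(t_i)|\le C\epsilon h|s_U|$ for every block $U$ and every $i\in U$.*

Below, the subscript $U$ always refers to the least-squares fit, and the subscripts $K,Q,\Omega$ refer to means.

### C.2. Completing the Proof of Theorem 3

Take $f$ from Lemma 2. On a cell $K\subset U$ we have $|s-s_U|\le C\epsilon|s_U|$. Hence $|s_U|\le2|s_K|$, and Lemma 3 applies with $\eta=C\epsilon$. Summing (10) and the first bound of Lemma 2 over cells gives

$$\sum_i|Z_i-f(t_i)|^2\le C\epsilon^2h^2n\int_\Omega|s|^2.$$

By Lemma 3 with $Q=\Omega$,

$$\sum_i|Z_i-A_\Omega(t_i)|^2\le C\epsilon^2n|s_\Omega|^2. \tag{12}$$

Let $\bar t$ be the centered version of $t$. Cell counts are comparable, so $|\bar t|^2\ge cn$. Since $Z$ is centered, (12) gives $Z=\bar ts_\Omega^T+H$ with $|H|\le C\epsilon|\bar t||s_\Omega|$. In particular, $s_\Omega\ne0$.

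The output is proportional to $Z\xi$, where $\xi$ is a unit top right singular vector. Put $\sigma=\langle s_\Omega,\xi\rangle$. Then

$$|\sigma||\bar t|+|H|\ge|Z\xi|=\|Z\|\ge|s_\Omega||\bar t|-|H|,$$

so $|\sigma|\ge|s_\Omega|/2$. Align the output as $x_i=(Z_i-b_\Omega)\xi/\sigma$. Then

$$x_i-t_i=(Z_i-A_\Omega(t_i))\xi/\sigma, \tag{13}$$

and (3) follows from (12).

Now suppose $\Delta\ge\gamma N$. Let $K$ be the cell of image $i$, and let $Q\supset K$ be a cube of side $\ell$. Lemmas 2 and 4 give $|Z_i-f(t_i)|\le C\epsilon h|s_K|$. By (11), $|s_K|\le(2\ell/h)|s_Q|$. With Lemma 3, we get

$$|Z_i-A_Q(t_i)|\le C\epsilon\ell|s_Q|. \tag{14}$$

Taking $Q=\Omega$ and using (13) proves (4).

For (5), choose $Q$ of side $\min(1,3\rho)$ containing the cells of $i$ and $j$. Since $\epsilon\log(4/\rho)\le2$, inequality (11) gives $|s_Q-s_\Omega|\le C\epsilon\log(4/\rho)|s_\Omega|$. By (14),

$$|Z_{ij}-t_{ij}s_\Omega^T|\le C\epsilon\rho|s_Q|+\rho|s_Q-s_\Omega|\le C\epsilon\rho\log(4/\rho)|s_\Omega|.$$

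Now (13) gives (5). □

### C.3. Proofs of the Lemmas in Section C.1

**Proof of Lemma 2.** Suppose blocks $U,U'$ differ by a shift of one cell. They share two cells at distance at least $h$. Match $\lceil N\rceil$ images in one of these cells with distinct images in the other. By (10), for some matched pair, $|A_U-A_{U'}|\le C\epsilon h(|s_U|+|s_{U'}|)$ at both locations. Subtracting the two values and using that $\epsilon$ is small, we get

$$|s_U-s_{U'}|\le C\epsilon|s_U|,\qquad|A_U-A_{U'}|\le C\epsilon h|s_U|\ \text{ on every shared cell}.$$

Any two blocks containing a cell $K$ are connected by at most nine shifts through blocks containing $K$. So the same bounds hold for them on $K$.

For each grid vertex $\nu$, choose a block $U(\nu)$ containing all cells that touch $\nu$. Let $\varphi_\nu$ be the trilinear hat function at $\nu$, and set $f=\sum_\nu\varphi_\nu A_{U(\nu)}$. On $K$,

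$$f-A_U=\sum_\nu\varphi_\nu(A_{U(\nu)}-A_U),$$

where only the eight corners of $K$ contribute. Both claims follow from $0\le\varphi_\nu\le1$ and $|\nabla\varphi_\nu|\le C/h$. □

**Proof of Lemma 3.** We use Bogovskii's theorem [2]: every mean-zero $\phi\in L^2(Q)$ equals $\operatorname{div}\psi$ for some $\psi\in H^1_0(Q;\mathbb R^3)$ with $\|\nabla\psi\|_{L^2}\le C\|\phi\|_{L^2}$. By scaling, $C$ is the same for all cubes.

Consider one column of $f$. Write its gradient as $sI_3+G$, and take $\phi=s-s_Q$. Integration by parts gives $\int_Q\operatorname{tr}(\nabla f\nabla\psi)=\int_Q\operatorname{div}f\operatorname{div}\psi$. Therefore

$$2\int_Q|s-s_Q|^2=\int_Q\operatorname{tr}(G\nabla\psi),$$

and so $\|s-s_Q\|_{L^2(Q)}\le C\|G\|_{L^2(Q)}$. Summing squares over columns,

$$\operatorname{avg}_Q|s-s_Q|^2\le C\eta^2\operatorname{avg}_Q|s|^2=C\eta^2\big(|s_Q|^2+\operatorname{avg}_Q|s-s_Q|^2\big).$$

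For small $\eta$ we absorb the last term, which proves the first claim. With Poincaré's inequality we also obtain

$$\operatorname{avg}_Q|\nabla f-I_3\otimes s_Q|^2+\ell^{-2}\operatorname{avg}_Q|f-A_Q|^2\le C\eta^2|s_Q|^2 .$$

Apply this to $Q$ and to a subcube $Q'$ of side at least $\ell/2$. The supremum of an affine map on a cube is at most a constant times its root mean square. Hence

$$|s_{Q'}-s_Q|\le C\eta|s_Q|,\qquad\sup_{Q'}|A_{Q'}-A_Q|\le C\eta\ell|s_Q|.$$

An arbitrary subcube is reached in at most $\log_2(2\ell/\ell')$ such steps, which proves (11).

Finally, let $Q_j$ be nested dyadic subcubes of $Q$ shrinking to a point $z$. Since $f$ is Lipschitz, $A_{Q_j}(z)\to f(z)$. Thus

$$|f(z)-A_Q(z)|\le C\eta\ell|s_Q|\sum_{j\ge0}2^{-j}(1+C\eta)^j\le C\eta\ell|s_Q|.\qquad\square$$

**Proof of Lemma 4.** Let $o$ be the centroid of the locations in $U$. Pairing images in opposite outer layers of cells, for each coordinate, gives $\sum_{j\in U}|t_j-o|^2\ge96Nh^2$. Also $|t_i-o|^2\le48h^2$. So the projection of a unit vector supported at $i$ onto the span of the translations and $t|_U$ has squared norm at most $\frac1{64N}+\frac1{2N}<\frac12$. Summing over edges inside $U$, it follows that

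$$\sum_{e\ni i}P_e\succeq\tfrac12\lambda(U)I_3\succeq(2k+\gamma\Delta/2)I_3 .$$

Let $Y_j=Z_j-A_U(t_j)$, and split $\sum_{e\ni i}|P_eY_i|^2$ as in Lemma 1. The outliers and the terms containing $S_e$ each contribute at most $k|Y_i|^2$. For an inlier joining $i$ and $j$, (9) gives

$$|P_eY_iR_e|\le2\epsilon|Z_e|+|Y_j|,\qquad|Z_e|\le7h|s_U|+|Y_i|+|Y_j|.$$

Hence

$$\tfrac12\gamma\Delta|Y_i|^2\le C\epsilon^2\Delta\big(h^2|s_U|^2+|Y_i|^2\big)+C\sum_{j\in U}|Y_j|^2.$$

Apply (10) and $N\le\Delta/\gamma$, and absorb the term $C\epsilon^2\Delta|Y_i|^2$. □

## D. Proofs for Section 5

### D.1. Proof of Corollary 1

Let $N=\frac34nh^3$. Chernoff and union bounds show that all cell counts lie in $[N,2N]$ and all degrees lie in $[cd,Cd]$. Each block has diameter at most $0.87r$.

Condition on locations with these cell counts. We first bound the gap of the complete graph on a block $U$. Center $t$ on $U$, and let $y$ be centered on $U$ and orthogonal to $t|_U$. For independent uniform $i,j\in U$,

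$$t_{ij}\times y_{ij}=(t_i\times y_i+t_j\times y_j)-(t_i\times y_j+t_j\times y_i).$$

The second bracket has conditional mean zero given either index, so the two brackets are orthogonal in $L^2$. Thus

$$
\begin{aligned}
\mathbb E|t_{ij}\times y_{ij}|^2&\ge\mathbb E|t_i\times y_j+t_j\times y_i|^2\\
&=2\,\mathbb E|t_i\times y_j|^2+2|\mathbb E\,t_iy_i^T|^2-2(\mathbb E\langle t_i,y_i\rangle)^2 .
\end{aligned}
$$

The last term is zero. Along any unit direction, two opposite corner cells are at least $2h$ apart, and each holds at least $|U|/128$ images. So the covariance of $t_i$ is at least $ch^2I_3$, and $\mathbb E|t_i\times y_j|^2\ge ch^2\,\mathbb E|y_j|^2$. Since $|t_{ij}\times y_{ij}|\le7h|P_{ij}y_{ij}|$, the complete graph on $U$ has gap at least $c|U|$.

The matrix Chernoff bound [19] states the following. If independent positive semidefinite $m\times m$ matrices have norm at most $R$, and their expected sum has least eigenvalue $\mu$, then their sum has least eigenvalue below $\mu/2$ with probability at most $me^{-\mu/(8R)}$.

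Apply it on the complement of the translations and $t|_U$, with $R=2$ and $\mu\ge cp|U|\ge cd$. A union bound gives $\lambda(U)\ge cd$ for all blocks. This proves regularity for small $c_0$ and $\gamma$. Finally $\Delta\ge cpN$, which gives the last claim. □

### D.2. Proof of Proposition 2

Let $o$ be the center of $\Omega$, and let $a>0$ be a small absolute constant. Set $t_i'=\Phi(t_i)$, where

$$\Phi(z)=o+\phi(|z-o|)(z-o),\qquad\phi(u)=1+a\epsilon\log_+\frac1{2\max(u,h)} .$$

Then $1\le\phi\le1+a$. For $u'\le u$ we have $0\le u'(\phi(u')-\phi(u))\le a\epsilon(u-u')$. So whenever $u=|z-o|\ge|z'-o|$,

$$|\Phi(z)-\Phi(z')-\phi(u)(z-z')|\le a\epsilon|z-z'|. \tag{15}$$

Every direction therefore changes by an angle whose sine is at most $\epsilon$.

The map $\Phi$ is the identity outside the inscribed ball, and it is a bijection of $\Omega$ that distorts distances by factors within $1\pm2a$. For small $a$, preimages of cells have volume $(1\pm0.1)h^3$, and preimages of blocks have diameter at most $r$. The argument of Section D.1 thus proves regularity of $t'$.

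Each of the corner cubes $[0,0.1]^3$ and $[0.9,1]^3$, and the shell $\frac18\le|z-o|\le\frac14$, contains at least $cn$ images. The map $\Phi$ fixes both corner cubes and moves each point of the shell by at least $c\epsilon$.

Suppose $\sigma t+b$ is within root-mean-square distance $\delta$ of $t'$. Then $|(\sigma-1)z+b|\le C\delta$ at some point of each corner cube, and hence on all of $\Omega$. The shell now forces $\delta\ge c\epsilon$, which proves (i).

For (ii), take the fixed pair from the two corner cubes. Take $i$ and $j$ from the cells containing $o$ and $o+(5\rho,0,0)$, and apply (15) with $u\le7\rho$. □

### D.3. Proof of Proposition 3

**Part (a).** We may assume $\lambda>0$. Center and normalize $t$, so that $\|t\|_\infty\le C/\sqrt n$ and $|t_e|\le Cr/\sqrt n$ on edges. Then (8) gives $\lambda\le C\Delta r^2$.

Next, fix an image $i$ and a unit vector $\omega$. Let $R=\lceil\log n/(2\log\Delta)\rceil$ and $y_j=(R-\operatorname{dist}_{\mathcal G}(i,j))_+\,\omega$. Then $\|Ly\|_\infty\le\Delta$. The support of $y$ has at most $2\sqrt n$ images, so its projection onto $\ker L$ has $\infty$-norm $o(R)$. Hence

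$$R/2\le\|L^\dagger Ly\|_\infty\le\Lambda\Delta.$$

Inserting these two bounds in (1) gives the first claim. For $r=\sqrt3$, the argument of Section D.1 applies to $U=\mathcal I$, whose locations have covariance at least $cI_3$ and bounded diameter. It gives $\lambda\ge cd$.

**Part (b).** We use Ornstein's theorem in its vector-valued form [11, 15]. Let $\mathcal A_1,\mathcal A_2$ be homogeneous linear differential operators of the same order with constant coefficients. If $\|\mathcal A_2\psi\|_{L^1}\le C\|\mathcal A_1\psi\|_{L^1}$ for all smooth compactly supported $\psi$, then $\mathcal A_2=M\mathcal A_1$ for a linear map $M$.

The trace of a matrix is not a linear function of its trace-free part. After rescaling the support, there is therefore a fixed $\psi\in C_c^\infty((0,1)^3;\mathbb R^3)$ with

$$\int\big|\nabla\psi-\tfrac13(\operatorname{div}\psi)I_3\big|<\frac b{10},\qquad b:=\frac\alpha{12}\int|\operatorname{div}\psi| .$$

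Let $m_e$ be the midpoint of edge $e$, and put

$$y_i=\psi(t_i),\qquad\theta_e=\tfrac13\operatorname{div}\psi(m_e),\qquad g_e=y_e-\theta_et_e.$$

Make each edge with $\theta_e<0$ an outlier independently with probability $\alpha/2$. On an outlier, choose $v_e$ perpendicular to both $t_e$ and $y_e$. On an inlier, set $v_e=u_e$. By Chernoff's bound, the outlier fraction is at most $\alpha$ at every image.

Let $H(z,u)$ be bounded, measurable, and zero for $z$ near $\partial\Omega$. Then, in probability,

$$\frac2{nd}\sum_eH(m_e,|t_e|/r)\to\int_\Omega\int_{|w|\le1}H(z,|w|)\,dw\,dz.$$

Indeed, the mean converges by a change of variables. The variance is $O(1/n)$, because disjoint pairs of images are independent. The same holds for the sum over outliers, with $H$ multiplied by $\frac\alpha2\mathbf 1_{\{\operatorname{div}\psi<0\}}$ in the limit.

Put $V=\pi ndr/2$. Using $y_e=\nabla\psi(m_e)t_e+O(r^2)$ and $\int\operatorname{div}\psi=0$, we get

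$$\sum_e|g_e|\le\Big(\frac b{10}+o(1)\Big)V,\qquad\sum_{\rm out}\theta_e|t_e|=(-b+o(1))V,\qquad\sup_\tau\Big|\sum_{|t_e|<\tau}\theta_e|t_e|\Big|=o(V). \tag{16}$$

The last estimate is uniform because the normalized sums of positive and negative parts are monotone in $\tau/r$ and have the same continuous limit.

*ShapeFit.* At $t$, the directional derivative of the objective along $y$ is at most

$$\sum_e|g_e|+\sum_{\rm out}\theta_e|t_e|<0.$$

The constraint functional is positive at $t$, and its derivative is

$$\sum_{\rm in}\langle u_e,y_e\rangle\ge\sum_e\theta_e|t_e|-\sum_{\rm out}\theta_e|t_e|-\sum_e|g_e|>0.$$

So a small step along $y$, followed by centering and rescaling, strictly improves on the unique feasible scaled translate of $t$.

*LUD.* A negative multiple of $t$ costs more than the corresponding positive multiple, so consider $x=\sigma t$ with $\sigma>0$. Call $e$ *short* if $\sigma|t_e|<1$. Almost surely, for every $\sigma$, at most one edge has $\sigma|t_e|=1$. It contributes $O(r)=o(V)$ to the derivative.

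Along $\theta_et_e$, the derivative of the term of any other edge is

- $-\theta_e|t_e|$ for a short inlier,
- $0$ for any other inlier,
- $\omega_e\theta_e|t_e|$ for an outlier, where $\omega_e=\sigma|t_e|/\sqrt{1+\sigma^2|t_e|^2}$.

Each term is 1-Lipschitz in $x_e$. So the derivative of the objective along $y$ is at most

$$\sum_e|g_e|-\sum_{e\text{ short}}\theta_e|t_e|+\sum_{\rm out}(\omega_e+\mathbf 1_{\{e\text{ short}\}})\,\theta_e|t_e|+o(V).$$

On outliers, $\theta_e<0$ and $\omega_e+\mathbf 1_{\{e\text{ short}\}}\ge1/\sqrt2$. By (16), the derivative is at most $\big(\frac1{10}-\frac1{\sqrt2}+o(1)\big)bV<0$, uniformly in $\sigma$. The objective is invariant under translation, so no translate of a nonzero multiple of $t$ is a minimizer. □
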